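# Ensembles of Treatment Effect Models That Add Up Across Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment is usually analyzed on many outcome metrics, and the true individualized effects add up across them: the effect on profit is the effect on revenue minus the effect on cost. Stacked estimates do not, because their weights are refitted for each metric. We ask how well one ensemble whose effects add up can track the best of $K$ candidate models on every metric in a family $\Phi$. Without additivity, the optimal regret from $n$ held-out units is $(\log K)/n$, however large $\Phi$ is. With it, even two candidates can force a nonparametric rate. The minimax regret is of order $(\log K)/n+n^{-2/3}$ for increasing transformations of one outcome, and $(\log K)/n+\sqrt{\log(1+d/\sqrt n)/n}$ for weighted sums of $d\ge\sqrt n$ outcomes. For convex symmetric families, we find the exact rate when the entropy exponent is below two. We also prove that the regret vanishes if and only if $\log K$ and the fat-shattering dimensions of $\Phi$ are $o(n)$.

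## 1 Introduction

Estimates of the conditional average treatment effect (CATE) are used to decide who should receive a drug or a promotion. The metric that drives this decision is often chosen after the model is built. A company may reweight revenue against cost, or cap revenue at a new level. Two patients may value the same clinical score differently.

Many CATE algorithms are available, and Han and Wu (2022) proposed combining them by *causal stacking*: regress an unbiased pseudo-outcome on the candidates' predictions, with weights in the simplex. Their ensemble is within order $\sqrt{(\log K)/n}$ of the best candidate in squared error. Lan and Syrgkanis (2024) reached the optimal order $(\log K)/n$ with a modified objective.

Both guarantees concern one metric. The CATE is linear in the outcome, but regression over a simplex is not. The stacked effects on revenue, cost and profit can therefore contradict each other, even if every candidate is internally consistent. This raises a question: *can a single ensemble, whose effects add up, be as accurate on each metric as the best candidate for that metric?*

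We determine what this costs. For a short list of metrics, the cost is negligible. For a rich family, it is polynomial in $n$, because the family of *metrics* starts to act like a class of *regression functions* that must be learned. We prove matching upper and lower bounds, with no logarithmic gap, and characterize when the cost vanishes.

## 2 Formal Problem Statement

### 2.1 Potential outcomes and metrics

Each unit has features $X\in\mathcal X$ and potential outcomes $Y_0,Y_1\in\mathcal Y$, with joint law $P$. We take $\mathcal Y$ to be finite, as it is for digitally recorded outcomes. It may be arbitrarily large, and no constant below depends on its size.

A *metric* is a function $\varphi:\mathcal Y\to[-1,1]$. Its CATE is
$$\tau_\varphi(x)=\mathbb E[\varphi(Y_1)-\varphi(Y_0)\mid X=x].$$

### 2.2 Assumptions on the experiment

The averaging set contains $n\ge27$ units drawn independently from $P$. Treatments $Z_i$ are independent Bernoulli$(p)$ variables, independent of the units. We observe $(X_i,Z_i,Y_i)$, where $Y_i$ is the outcome under $Z_i$. Candidates are trained on separate data and treated as fixed.

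Write $v=p(1-p)>0$, and let $\|\cdot\|$ be the $L^2(P_X)$ norm. Constants in $\lesssim$ and $\asymp$ depend only on $p$ unless stated otherwise.

### 2.3 The estimation problem

A *model* $f$ assigns to each $x$ two distributions $f^0(\cdot\mid x)$ and $f^1(\cdot\mid x)$ on $\mathcal Y$. It predicts the effect
$$f_\varphi(x)=\sum_y\varphi(y)\,[f^1(y\mid x)-f^0(y\mid x)].$$
These predictions are linear in $\varphi$, which is the sense in which they add up. If $\mathcal Y\supseteq\{\pm1\}^d$ and the metrics are weighted sums of coordinates, any $d$ ordinary CATE estimates with values in $[-2,2]$ come from a model.

Given candidate models $f_1,\dots,f_K$ with $K\ge2$, the regret of a model $g$ on a metric $\varphi$ is
$$\mathrm{Reg}_\varphi(g)=\|g_\varphi-\tau_\varphi\|^2-\min_k\|f_{k,\varphi}-\tau_\varphi\|^2 .$$
The best candidate may change with $\varphi$. For a family $\Phi$ of metrics, we study
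$$\mathcal R_n(\Phi,K)=\sup_{\mathcal X,\,f_1,\dots,f_K}\ \inf_{\hat g}\ \sup_{P,\ \varphi\in\Phi}\ \mathbb E\,\mathrm{Reg}_\varphi(\hat g),$$
where $\hat g$ ranges over estimators that output one model. If each metric could have its own ensemble, this quantity would be $O((\log K)/n)$ for every $\Phi$.

## 3 Our Proposal

### 3.1 The additive stacking algorithm

The algorithm keeps a weight for each pair of a metric and a candidate. At each feature value, it finds the model that best fits all the weighted predictions. It then raises the weight of each pair whose disagreement with this fit points toward the next observation.

**Algorithm 1 (Additive stacking).**

1. **Input:** the averaging set, the candidates, a finite dictionary $\Psi$ of metrics, and regression adjustments $\hat\mu_\psi:\mathcal X\to[-1,1]$ fitted on the training data.
2. Set $\eta=v/32$ and $w_1(\psi,k)=1$ for all $\psi\in\Psi$ and $k\le K$.
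3. For $i=1,\dots,n$, define $g_i$ at each $x$ as the pair of distributions minimizing
$$\sum_{\psi,k}w_i(\psi,k)\,\big(g_\psi(x)-f_{k,\psi}(x)\big)^2, \tag{1}$$
with ties broken by least Euclidean norm. Then set $\Gamma_{i,\psi}=(Z_i-p)\,(\psi(Y_i)-\hat\mu_\psi(X_i))/v$ and
$$w_{i+1}(\psi,k)=w_i(\psi,k)\Big[1+\eta\,\big(f_{k,\psi}-g_{i,\psi}\big)(X_i)\,\big(\Gamma_{i,\psi}-g_{i,\psi}(X_i)\big)\Big].$$
4. **Output:** $\hat g=n^{-1}\sum_i g_i$.

With $\hat\mu_\psi=(1-p)\hat\mu_1+p\hat\mu_0$, where $\hat\mu_z$ predicts $\psi(Y_z)$, the variable $\Gamma_{i,\psi}$ is the pseudo-outcome of causal stacking.

### 3.2 Practical recommendations

- **Simpler repairs can fail.** Suppose that two candidates have errors $(e,e)$ and $(0,2e)$ on revenue and cost. The first is exact for profit and the second is exact for revenue. Any shared convex weights leave an error of at least $\frac23\|e\|$ on one of these two metrics. Stacking revenue and cost separately and subtracting leaves an error of $\|e\|$ on profit, even with unlimited data.

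- **Short lists of metrics.** Use the list itself as $\Psi$. For example, if the arm label is recorded as part of the outcome, three metrics describe the two outcome regressions and their difference. One ensemble then has regret $O((\log K)/n)$ on all three.

- **Large families.** Choose $\Psi$ so that each metric is the mean of a random dictionary element with small variance. This costs the variance, whereas rounding to a nearest element only gives a bound proportional to the distance. Such dictionaries can be exponentially large.

## 4 Related Work

Stacking for CATE estimation appears in Nie and Wager (2021) and Han and Wu (2022). Lan and Syrgkanis (2024) give the optimal guarantee for one metric, matching the regression rate of Tsybakov (2003).

Linear constraints across predictions are the subject of forecast reconciliation. Van Erven and Cugliari (2015) show that projecting onto the constraints cannot increase a *total* weighted loss. Wickramasuriya et al. (2019) and Girolimetto and Di Fonzo (2024) derive optimal linear rules for unbiased forecasts from their error covariance. Here the candidates may be biased, and the guarantee must hold for each metric separately.

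The closest result is that of Chernov and Vovk (2009). For binary outcomes, they compete with $K$ experts under $M$ mixable proper losses at once, with cumulative regret $O(\log KM)$. Algorithm 1 borrows their idea of one expert for each pair of a loss and a candidate. Its update is the Prod rule of Cesa-Bianchi et al. (2007), and its conversion to a risk bound follows the approach of Wintenberger (2017). Applying a finite-family bound to a net with entropy $\gamma^{-\rho}$ gives only $n^{-1/(1+\rho)}$, while the correct rate for $\rho<2$ turns out to be $n^{-2/(2+\rho)}$. Omniprediction (Gopalan et al., 2022) also asks one predictor to serve many losses. We know of no earlier minimax rates for additive aggregation over infinite families of metrics.

The rate $n^{-2/(2+\rho)}$ is familiar from regression (Yang and Barron, 1999; Rakhlin et al., 2017). There, the class supplies predictors of one response. Here it indexes the responses, and the estimator must be linear across them. Our proofs use Maurey's sampling argument, nets built on a pilot sample as in Rakhlin et al. (2017), and chaining of mutual information in the spirit of Asadi et al. (2018). The additional difficulty is that the nets must stay accurate under the ensemble's own predicted outcome distributions.

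## 5 Theoretical Analysis

For $\varphi\in\operatorname{conv}\Psi$, let $V_\Psi(\varphi)$ be the minimum of $\max_y\operatorname{Var}\psi(y)$ over random $\psi\in\Psi$ with mean $\varphi$.

**Proposition 1 (Finite-sample bound).** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\varphi\in\operatorname{conv}\Psi$ simultaneously,*
$$\mathrm{Reg}_\varphi(\hat g)\le16\,V_\Psi(\varphi)+\frac{128\log(K|\Psi|/\delta)}{np(1-p)}.$$

We use two measures of the size of $\Phi$. The *uniform entropy* $H(\gamma)$ is one plus the largest logarithm, over distributions $Q$ on $\mathcal Y$, of the size of a smallest $\gamma$-net of $\Phi$ in $L^2(Q)$ with centers in $\Phi$. The *fat-shattering dimension* $\operatorname{fat}(\gamma)$ is the largest number of outcomes $y_i$, with levels $s_i$, such that for every sign vector $\sigma$ some $\varphi\in\Phi$ has $\sigma_i(\varphi(y_i)-s_i)\ge\gamma$ for all $i$.

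Call $\Phi$ *regular* if it is convex, closed under negation, and contains a metric whose maximum and minimum differ by at least one. The last condition fixes the scale.

**Theorem 2 (General families).**

1. *If $\Phi$ is regular, then for every $\gamma\in(0,1]$,*
$$\mathcal R_n(\Phi,K)\gtrsim\min\Big\{1,\frac{\log K}n\Big\}+\min\Big\{\gamma^2,\frac{\operatorname{fat}(\gamma)}n\Big\}.$$
2. *If $\Phi$ is any family with $H(\gamma)\le A\gamma^{-\rho}$ on $(0,1]$, where $0<\rho<2$, then*
$$\mathcal R_n(\Phi,K)\le C_{p,A,\rho}\Big(\frac{\log K}n+n^{-2/(2+\rho)}\Big).$$

*For $\log K\le n$, the bounds match whenever both parts apply and $\operatorname{fat}(\gamma)\ge\gamma^{-\rho}/A$ at $\gamma=n^{-1/(2+\rho)}$.*

**Theorem 3 (Two common families).**

1. *Let $\mathcal Y\subset\mathbb R$ have at least $n^{1/3}$ points, and let $\Phi$ consist of all nondecreasing maps $\mathcal Y\to[0,1]$. Then*
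$$\mathcal R_n(\Phi,K)\asymp\min\Big\{1,\ \frac{\log K}n+n^{-2/3}\Big\}.$$
2. *Let $\{\pm1\}^d\subseteq\mathcal Y\subset[-1,1]^d$ with $d\ge\sqrt n$, and let $\Phi=\{y\mapsto c^\top y:\|c\|_1\le1\}$. Then*
$$\mathcal R_n(\Phi,K)\asymp\min\Big\{1,\ \frac{\log K}n+\sqrt{\frac{\log(1+d/\sqrt n)}n}\Big\},$$
*and Algorithm 1 attains this rate.*

**Corollary 4 (Asymptotic implication).** *For regular families $\Phi_n$, possibly on growing outcome spaces, $\mathcal R_n(\Phi_n,K_n)\to0$ if and only if $\log K_n=o(n)$ and $\operatorname{fat}_{\Phi_n}(\gamma)=o(n)$ for every $\gamma>0$.*

Proofs are in the appendix. We comment on the scope of these results.

- The lower bounds use only linearity in $\varphi$, so they also cover additive estimators that do not output distributions. In the hard instances, some candidate is *exactly* correct on each metric tested. Allowing a multiple of the best candidate's error therefore does not help.

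- For one metric, the square-root rate of causal stacking can be improved. Theorem 3(2) shows that a square-root rate is unavoidable once effects on many outcomes must add up. The logarithm then counts outcomes, even if there are only two candidates.

- Han and Wu's consistency result requires a sub-exponential number of candidates. Corollary 4 identifies the one further condition that additivity imposes.

- The estimator for Theorems 2(2) and 3(1) comes from a minimax argument. For increasing metrics, Algorithm 1 comes close. Take $\psi=\lfloor s\varphi+U\rfloor/s$, with $s$ a positive integer and $U$ uniform on $[0,1)$. Then $V_\Psi\le1/(4s^2)$ and $|\Psi|\le(|\mathcal Y|+1)^s$. Optimizing $s$ gives regret $O\big((\log K)/n+(\log|\mathcal Y|/n)^{2/3}\big)$.

## 6 Discussion

Adding candidates to an ensemble is cheap, and it stays cheap when effects must add up. Leaving the metric open can be much more expensive. An analyst who can name the metrics in advance should use that list. One who needs a single model for all increasing utilities, or for all weightings of many outcomes, must accept the worst-case rates of Theorem 3.

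We have not determined the exact rate for general families with $\rho\ge2$, or for weighted sums of fewer than $\sqrt n$ outcomes. Computationally efficient estimators for the large families, and an empirical comparison with separate stacking, are also left for future work.

## A Proofs

For a measure $a$ and a function $h$ on $\mathcal Y$, write $ah=\sum_y a(y)h(y)$.

### A.1 Proof of Proposition 1

For a pair $(\psi,k)$, which we suppress in the notation, set
$$\Delta_i=f_{k,\psi}-g_{i,\psi},\qquad u_i=\Delta_i(X_i)\big(\Gamma_{i,\psi}-g_{i,\psi}(X_i)\big),\qquad r_i=\|g_{i,\psi}-\tau_\psi\|^2-\|f_{k,\psi}-\tau_\psi\|^2.$$
Let $\mathbb E_i$ condition on the first $i-1$ units. Given $X_i$, the variable $\Gamma_{i,\psi}$ has mean $\tau_\psi(X_i)$, second moment at most $4/v$, and absolute value at most $2/v$. All effects lie in $[-2,2]$ and $v\le1/4$. Hence
$$\mathbb E_iu_i=\langle\Delta_i,\tau_\psi-g_{i,\psi}\rangle=\tfrac12\big(r_i+\|\Delta_i\|^2\big),\qquad |u_i|\le\frac{10}v,\qquad \mathbb E_iu_i^2\le\frac7v\|\Delta_i\|^2.$$
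In particular $|\eta u_i|<1/2$, so the weights stay positive.

The true conditional outcome laws are feasible in (1). First-order optimality therefore gives $\sum_{\psi,k}w_i\Delta_i(x)(\tau_\psi-g_{i,\psi})(x)\le0$ for every $x$. The total weight is thus a supermartingale, and $\mathbb E\sum_{\psi,k}w_{n+1}\le K|\Psi|$.

Since $1/(1+s)\le1-s+2s^2$ for $s\ge-1/2$,
$$\mathbb E_i\frac1{1+\eta u_i}\le1-\frac\eta2\big(r_i+\|\Delta_i\|^2\big)+\frac{14\eta^2}v\|\Delta_i\|^2\le e^{-\eta r_i/2}.$$
With $R=\sum_ir_i$, this gives $\mathbb E[e^{\eta R/2}/w_{n+1}]\le1$ for each pair. The arithmetic–geometric mean inequality now yields
$$\mathbb E\sum_{\psi,k}e^{\eta R/4}\le\frac12\,\mathbb E\sum_{\psi,k}\Big(w_{n+1}+\frac{e^{\eta R/2}}{w_{n+1}}\Big)\le K|\Psi|.$$
By Markov's inequality and convexity, with probability at least $1-\delta$ every pair satisfies
$$\|\hat g_\psi-\tau_\psi\|^2\le\|f_{k,\psi}-\tau_\psi\|^2+\frac{128\log(K|\Psi|/\delta)}{nv}. \tag{2}$$

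Average (2) over a random $\psi$ with mean $\varphi$. By linearity and Jensen's inequality, the left side is at least $\|\hat g_\varphi-\tau_\varphi\|^2$. The first term on the right becomes
$$\|f_{k,\varphi}-\tau_\varphi\|^2+\mathbb E_\psi\|f_{k,\psi-\varphi}-\tau_{\psi-\varphi}\|^2.$$
At each $x$, the last difference integrates $\psi-\varphi$ against a signed measure of total variation at most $4$. By Cauchy–Schwarz, its mean square is at most $16\max_y\operatorname{Var}\psi(y)$. ∎

### A.2 Proof of Theorem 2(1)

Let $X$ be uniform on a finite set, and let $h_1,\dots,h_M$ be orthogonal functions of equal norm. Put $\theta_\sigma=\sum_j\sigma_jh_j$ for $\sigma\in\{\pm1\}^M$. If $|\theta_\sigma|\le1/2$ and $\|\theta_\sigma\|=\alpha$, we call $(\theta_\sigma)$ a *cube* of dimension $M$ and radius $\alpha$.

Suppose that we observe $n$ copies of $(X,W)$, where $W=\pm1$ and $\mathbb E[W\mid X]=\theta_\sigma(X)$. If $\alpha^2\le M/n$, neighboring sign vectors give samples with Kullback–Leibler divergence at most $\frac43n\|2h_j\|^2\le\frac{16}3$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every estimator has
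$$\max_\sigma\mathbb E\|\hat\theta-\theta_\sigma\|^2\gtrsim\alpha^2. \tag{3}$$
The next lemma embeds this regression problem in the aggregation of two models.

**Lemma 5.** *Let $\Phi$ be convex and let $(\theta_\sigma)$ be a cube. Suppose that there are outcomes $y_\pm$, distributions $a_x,a'_x$ on $\mathcal Y$, and functions $\varphi_*,\psi_\sigma$ such that $\omega=\varphi_*(y_+)-\varphi_*(y_-)>0$ and, for all $x$ and $\sigma$,*
$$\varphi_*\pm\psi_\sigma\in\Phi,\qquad\psi_\sigma(y_+)=\psi_\sigma(y_-),\qquad(a_x-a_x')\varphi_*=0,\qquad(a_x-a_x')\psi_\sigma=\omega\,\theta_\sigma(x).$$
*Then $\mathcal R_n(\Phi,K)\gtrsim\omega^2\min\{\alpha^2,M/n\}$ for every $K\ge2$.*

*Proof.* By convexity, we can shrink $\psi_\sigma$ and $\theta_\sigma$ by a common factor. So assume that $\alpha^2\le M/n$.

Under $P_\sigma$, let $Y_1=y_W$, and draw $Y_0$ given $X=x$ from $(a_x+a_x')/2$. The experiment can be simulated from $n$ copies of $(X,W)$.

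Both candidates predict the uniform law on $\{y_+,y_-\}$ under treatment. Under control, $f_1$ predicts $a_x'$ and $f_2$ predicts $a_x$. Any further candidates are duplicates. Let $f^\circ=(f_1+f_2)/2$. For $\varphi=\varphi_*\pm\psi_\sigma$,
$$\tau_\varphi-f^\circ_\varphi=\frac{\omega\theta_\sigma}2,\qquad f_{1,\varphi}-f^\circ_\varphi=\pm\frac{\omega\theta_\sigma}2,\qquad f_{2,\varphi}-f^\circ_\varphi=\mp\frac{\omega\theta_\sigma}2.$$
Thus $f_1$ is exact for one sign and $f_2$ is exact for the other.

An estimator $\hat g$ with worst-case expected regret $r$ therefore has mean squared error at most $r$ on both metrics. By linearity and convexity, the same holds on their midpoint $\varphi_*$, which does not depend on $\sigma$. Hence $2(\hat g_{\varphi_*}-f^\circ_{\varphi_*})/\omega$ estimates $\theta_\sigma$ with mean squared error at most $4r/\omega^2$. Apply (3). ∎

Now let $\Phi$ be regular. Choose $\varphi^\circ\in\Phi$ and $y_\pm$ with $\varphi^\circ(y_+)-\varphi^\circ(y_-)\ge1$.

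*The term in $K$.* Let $M=\min\{n,\lfloor\log_2K\rfloor\}$ and $\theta_\sigma(x)=\frac12\sigma_x\sqrt{M/n}$ on $\{1,\dots,M\}$. Put $Y_1=y_W$ and $Y_0=y_-$, and take the $2^M$ true models as candidates. Applying (3) on the metric $\varphi^\circ$ gives
$$\mathcal R_n(\Phi,K)\gtrsim\min\{1,(\log K)/n\}. \tag{4}$$
This step uses only the existence of $\varphi^\circ$.

*The term in $\gamma$.* By (4), we may assume that $\operatorname{fat}(\gamma)\ge3$. Take a largest shattered set. Half the difference of the metrics realizing $\sigma$ and $-\sigma$ belongs to $\Phi$ and satisfies $\sigma_i\varphi(y_i)\ge\gamma$. By the separating hyperplane theorem, convex combinations of these metrics realize every vector with entries in $[-\gamma,\gamma]$ on the set.

Form $M=\lfloor\operatorname{fat}(\gamma)/3\rfloor$ disjoint triples from the set, and order each by $\varphi^\circ$. Let $a_x$ be the point mass at the middle point of triple $x$. Let $a'_x$ be a mixture of the other two points with $a'_x\varphi^\circ=a_x\varphi^\circ$. Choose $\chi_\sigma\in\Phi$ equal to $\gamma\sigma_x$ at each middle point and zero at the other two.

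Put $\varphi_*=\varphi^\circ/4$, so that $\omega\in[1/4,1/2]$. Choose $c_\sigma\in[-2,2]$ so that
$$\psi_\sigma=\tfrac\omega2\,(\chi_\sigma-c_\sigma\varphi^\circ)$$
takes equal values at $y_\pm$. Then $\varphi_*\pm\psi_\sigma$ is a combination of members of $\Phi$ whose absolute coefficients sum to at most one, so it lies in $\Phi$. Lemma 5 applies with $\theta_\sigma(x)=\gamma\sigma_x/2$. ∎

### A.3 Proof of Theorem 2(2)

Put $\gamma_j=2^{-j}$ and $H_j=H(\gamma_j)$. Let $G_j$ be one plus the largest log covering number of $\Phi-\Phi$ at radius $\gamma_j$, in the supremum norm on any $n$ outcomes.

**Lemma 6.** *For any family $\Phi$ and integers $1\le\ell\le J$, with $\kappa=\sum_{j=1}^J\gamma_jG_j/n$,*
$$\mathcal R_n(\Phi,K)\lesssim\frac{\log K+H_\ell}n+\gamma_\ell^2+\sum_{j=\ell+1}^J\gamma_j\sqrt{\frac{H_j}n}+\gamma_J+J\kappa. \tag{5}$$

*Proof.* **Step 1: reduction to a prior.** We may assume that $\mathcal X$ is finite. Indeed, partition it into finitely many cells on which all candidates' distributions vary by at most $\epsilon$ in total variation. Making the candidates constant on cells changes their errors by $O(\epsilon)$. For models constant on cells, regret is unchanged when $X$ is replaced by its cell. Our bound does not depend on the partition, so we can let $\epsilon\to0$.

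Estimators now form a compact convex set. For fixed $(P,\varphi,k)$, the expected regret against candidate $k$ is convex and continuous in the estimator. By the minimax theorem (Fan, 1953), it suffices to take an arbitrary finitely supported prior on $(P,\varphi,k)$ and construct an estimator whose average regret satisfies (5). From now on, $(P,\varphi,k)$ is drawn from that prior.

**Step 2: the estimator.** Let $m=\lfloor n/3\rfloor$. Use $m$ units as a pilot sample, and index $2m$ other units by $1,\dots,2m$. Write $P^z(\cdot\mid x)$ for the true conditional law of $Y_z$. A bar denotes the mixture over arms, as in $\bar f=pf^1+(1-p)f^0$.

For every pilot feature $X$ and every candidate $k'$, independently draw a synthetic outcome from $\bar f_{k'}(\cdot\mid X)$. Let $\mathcal F_0$ contain the pilot sample, these draws, and $X_1,\dots,X_{2m}$. Let $\mathcal F_t$ also contain $(Z_i,Y_i)_{i\le t}$. Take an independent $t$, uniform on $\{1,\dots,m\}$, and define
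$$g_t^z(\cdot\mid x)=\mathbb E[P^z(\cdot\mid x)\mid\mathcal F_{t-1}].$$
To predict at $x$, substitute $x$ for $X_t$, compute $g_t(\cdot\mid x)$, and average over $t$ and the synthetic draws. This defines a model.

Let $Q$ be the law of $(Z_t,Y_t)$ given $\mathcal F_{t-1}$. For a random function $u(z,y)$, put
$$L(u)=\mathbb E\Big[u(Z_t,Y_t)-\int u\,dQ\Big],\qquad N_r(u)^r=\mathbb E\Big[|u(Z_t,Y_t)|^r+\int|u|^r\,dQ\Big].$$
The integrals act only on $(z,y)$. Also put
$$\Delta_\psi=(f_{k,\psi}-g_{t,\psi})(X_t),\qquad u_\psi(z,y)=\Delta_\psi\,(z-p)\,\psi(y)/v.$$
Since $g_t$ does not use $(Z_t,Y_t)$, the feature $X_t$ plays the role of a fresh test point. By convexity, the average regret is at most
$$\mathbb E\big[(g_{t,\varphi}-\tau_\varphi)^2(X_t)-(f_{k,\varphi}-\tau_\varphi)^2(X_t)\big]=2L(u_\varphi)-\mathbb E\Delta_\varphi^2. \tag{6}$$

**Step 3: an information bound.** We always have $|L(u)|\le N_1(u)$. Suppose that $\xi$ is determined by $(P,\varphi,k)$ and $\mathcal F_0$, and takes at most $e^B$ values given $\mathcal F_0$. If $u$ is determined by $t$, $\mathcal F_{t-1}$ and $\xi$, then
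$$|L(u)|\le N_2(u)\sqrt{2B/m}. \tag{7}$$
To see this, let $Q'$ be the law of $(Z_t,Y_t)$ given $(\mathcal F_{t-1},\xi)$, so that $L(u)=\mathbb E\int u\,d(Q'-Q)$. Factor $Q'-Q=(\sqrt{Q'}+\sqrt Q)(\sqrt{Q'}-\sqrt Q)$ and apply Cauchy–Schwarz. Squared Hellinger distance is at most Kullback–Leibler divergence, so
$$L(u)^2\le2N_2(u)^2\,\mathbb E\,\mathrm{KL}(Q'\|Q).$$
By the chain rule for mutual information, the last expectation is $m^{-1}I(\xi;(Z_i,Y_i)_{i\le m}\mid\mathcal F_0)\le B/m$.

**Step 4: transferring accuracy from the pilot sample.** Let $\mathbb P_k$ be the empirical measure of the $m$ pilot outcomes together with the $m$ synthetic outcomes of candidate $k$. Define
$$\lambda_0=\bar g_t(\cdot\mid X_t)+\bar f_k(\cdot\mid X_t),\qquad\lambda=\lambda_0+\bar P(\cdot\mid X_t).$$
Let $h\in\Phi-\Phi$ be determined by $(P,\varphi,k)$, the pilot sample and the synthetic draws. We claim that, for every $j$,
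$$\mathbb E\,\lambda(|h|>3\gamma_j)\le8\,\mathbb E\,\mathbb P_k(|h|>\gamma_j)+9G_j/m. \tag{8}$$

First, for i.i.d. outcomes $U_1,\dots,U_m,U_1',\dots,U'_m$,
$$\mathbb E\sup_{h\in\Phi-\Phi}\frac1m\sum_i\Big(\mathbf 1\{|h(U_i')|>3\gamma_j\}-2\cdot\mathbf 1\{|h(U_i)|>\gamma_j\}\Big)\le\frac{3G_j}m. \tag{9}$$
Condition on the unordered pairs $\{U_i,U_i'\}$ and take a supremum-norm $\gamma_j$-net on them. Replacing $h$ by its net point, and both thresholds by $2\gamma_j$, can only increase the sum. For a fixed net point, the summands are independent. Each summand $S$ is identically $0$, identically $-1$, or equally likely to be $1$ or $-2$. In every case $\mathbb Ee^{S/3}\le1$, and the exponential maximal inequality gives (9). By Jensen's inequality, (9) remains true if the average over the $U_i'$ is replaced by an average over a larger sample, or by the population probability.

Given $(P,\varphi,k)$, the feature $X_t$ is independent of $h$. The population version of (9) therefore handles $\bar P$ using the pilot outcomes, and $\bar f_k$ using its synthetic outcomes.

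For $\bar g_t$, fix $t$. Permuting $X_t,\dots,X_{2m}$ changes neither $g_t$ nor $h$, and preserves the joint law of all variables involved. Hence
$$\mathbb E\,\bar g_t(|h|>3\gamma_j\mid X_t)=\mathbb E\,\frac1{2m-t+1}\sum_{i=t}^{2m}\bar g_t(|h|>3\gamma_j\mid X_i).$$
For every fixed set $E$ and $i\ge t$, we have $\bar g_t(E\mid X_i)=\Pr(Y_i\in E\mid\mathcal F_{t-1})$. Subtract twice the pilot frequency of $\{|h|>\gamma_j\}$, take the supremum over $h$, and move it inside the conditional expectation. The result is bounded by (9), with $Y_t,\dots,Y_{2m}$ as the second sample. Adding the three bounds proves (8).

Now suppose also that $\|h\|_{L^2(\mathbb P_k)}\le3\gamma$ for a constant $\gamma\ge\gamma_J$. Put $q_j=\mathbb E\,\mathbb P_k(|h|>\gamma_j)$, so that $\sum_j\gamma_j^2q_j\lesssim\gamma^2$. The sets $\{3\gamma_j<|h|\le6\gamma_j\}$, for $1\le j\le J$, cover $\{|h|>3\gamma_J\}$. Let $h''$ equal $|h|$ on those sets for which $q_j<G_j/m$, and zero elsewhere. Let $h'=|h|-h''$. By (8),
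$$\mathbb E\,\lambda(h'^2)\lesssim\gamma^2,\qquad\mathbb E\,\lambda h''\lesssim\kappa. \tag{10}$$
The numbers $q_j$ are nonrandom, so $h'$ and $h''$ are determined by $h$.

**Step 5: chaining.** For each $k$ and $j$, fix a smallest $\gamma_j$-net of $\Phi$ in $L^2(\mathbb P_k)$. Let $\varphi_j$ be its nearest point to $\varphi$. For $\psi,\psi'\in\Phi$ with difference $h$,
$$|\Delta_h|\lesssim\lambda_0|h|,\qquad|u_\psi-u_{\psi'}|(z,y)\lesssim\lambda_0|h|+|h(y)|. \tag{11}$$

For $\ell<j\le J$, take $h=\varphi_j-\varphi_{j-1}$. Split $u_{\varphi_j}-u_{\varphi_{j-1}}$ into $u'+u''$ in proportion to $\lambda_0h'+h'(y)$ and $\lambda_0h''+h''(y)$. By (10) and (11), $N_2(u')\lesssim\gamma_j$ and $N_1(u'')\lesssim\kappa$. Applying (7) to $u'$ with $\xi=(k,\varphi_j,\varphi_{j-1})$ gives
$$L(u_{\varphi_j}-u_{\varphi_{j-1}})\lesssim\gamma_j\sqrt{(H_j+\log K)/m}+\kappa.$$
At the finest scale, the $N_1$ bound gives $L(u_\varphi-u_{\varphi_J})\lesssim\gamma_J+\kappa$.

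At the coarsest scale, $N_2(u_{\varphi_\ell})^2\lesssim\mathbb E\Delta_{\varphi_\ell}^2$. Using (7) with $\xi=(k,\varphi_\ell)$,
$$2L(u_{\varphi_\ell})\le\tfrac12\mathbb E\Delta_{\varphi_\ell}^2+C\,\frac{H_\ell+\log K}m\le\mathbb E\Delta_\varphi^2+C'\Big(\gamma_\ell^2+\kappa+\frac{H_\ell+\log K}m\Big).$$
The second inequality uses (10) and (11) for $h=\varphi-\varphi_\ell$, together with $h''^2\le2h''$.

Insert these bounds into (6). The terms $\mathbb E\Delta_\varphi^2$ cancel, and $\sum_{j>\ell}\gamma_j\sqrt{(\log K)/m}\le\gamma_\ell^2+(\log K)/m$. This proves (5). ∎

We use two published bounds for classes bounded by one. For an absolute constant $c>0$,
$$H_j\lesssim1+\operatorname{fat}(c\gamma_j)\log\frac2{\gamma_j},\qquad G_j\lesssim F_j\log^2\frac{8n}{F_j\gamma_j},\quad\text{where }F_j=\min\{n,1+\operatorname{fat}(c\gamma_j)\}. \tag{12}$$
The first is due to Mendelson and Vershynin (2003). The second follows from Rudelson and Vershynin (2006, Theorem 4.4), by covering $\Phi-\Phi$ with differences of net points of $\Phi$.

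Suppose that $H(\gamma)\le A\gamma^{-\rho}$, and let constants depend on $A$ and $\rho$. The Varshamov–Gilbert bound on a shattered set gives $\operatorname{fat}(\gamma)\lesssim H(\gamma/3)$. Choose $\gamma_\ell\asymp n^{-1/(2+\rho)}$ and $J=2\ell$. Then $G_j\lesssim\gamma_j^{-\rho}\log^2n$ for $j\le J$.

Because $\rho<2$, the sum in (5) is geometric. Apart from $(\log K)/n$ and $J\kappa$, every term is $O(n^{-2/(2+\rho)})$. Finally,
$$\frac{J\kappa}{\gamma_J}\lesssim\log^4n\cdot\frac{\max\{\gamma_J^{-1},\gamma_J^{-\rho}\}}n\lesssim\log^4n\cdot\max\big\{n^{-\rho/(2+\rho)},\,n^{-(2-\rho)/(2+\rho)}\big\}\lesssim1.\qquad∎$$

### A.4 Proof of Theorem 3

Both families satisfy (4), and regret never exceeds $16$.

*Increasing transformations.* Monotone maps into $[0,1]$ satisfy $H(\gamma)\lesssim1/\gamma$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Theorem 2(2) gives the upper bound.

For the lower bound, let $M=\lfloor n^{1/3}/3\rfloor$ and choose outcomes $y_0<\dots<y_{2M}$. Define
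$$\varphi_*(y_i)=\frac i{2M},\qquad\psi_\sigma(y_{2x-1})=\frac{\sigma_x}{2M},$$
with $\psi_\sigma=0$ at even indices. Extend both to $\mathcal Y$ as step functions. Then $\varphi_*\pm\psi_\sigma$ is nondecreasing with values in $[0,1]$.

Let $a_x$ be the point mass at $y_{2x-1}$, and let $a_x'$ be uniform on $\{y_{2x-2},y_{2x}\}$. Lemma 5 applies with $y_-=y_0$, $y_+=y_{2M}$, $\omega=1$ and $\theta_\sigma(x)=\sigma_x/(2M)$. It gives a bound of order $\min\{M^{-2},M/n\}\asymp n^{-2/3}$.

*Weighted sums.* Put $\beta=\log(1+d/\sqrt n)\ge\log2$. For the upper bound, we may assume that $\beta\le n$. Given $c$, sample the function $\operatorname{sign}(c_j)y_j$ with probability $|c_j|$, and the zero function with the remaining probability. The average of $s$ independent samples has mean $c^\top y$ and variance at most $1/s$.

Let $\Psi$ contain all possible such averages, with $s=\lceil\sqrt{n/\beta}\rceil$. Then
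$$\log|\Psi|\le\log\binom{2d+s}s\le s\log\big(e(1+2d/s)\big)\lesssim s\beta.$$
Integrating the tail bound of Proposition 1 gives expected regret $O\big((\log K)/n+\sqrt{\beta/n}\big)$.

For the lower bound, put
$$b=\min\{n,\lfloor\log_2(2d/\sqrt n)\rfloor\},\qquad s=\max\{1,\lfloor\sqrt{n/b}/4\rfloor\}.$$
Then $s2^b\le d-1$. Label $s2^b$ coordinates other than the first by pairs $(j,\pi)\in\{1,\dots,s\}\times\{\pm1\}^b$. Let $X=(r,\varepsilon)$ be uniform on $\{1,\dots,b\}\times\{\pm1\}^s$.

Let $a_x$ and $a_x'$ be point masses at the outcomes whose $(j,\pi)$ coordinates are $\varepsilon_j\pi_r$ and $-\varepsilon_j\pi_r$ respectively, with all other coordinates equal to one. For $\sigma\in\{\pm1\}^{s\times b}$ with rows $\sigma_j$, set
$$\varphi_*(y)=\frac{y_1}2,\qquad\psi_\sigma(y)=\frac1{4s}\sum_jy_{(j,\sigma_j)},\qquad y_\pm=(\pm1,1,\dots,1).$$
The conditions of Lemma 5 hold with $\omega=1$ and $\theta_\sigma(r,\varepsilon)=\frac1{2s}\sum_j\varepsilon_j\sigma_{jr}$. This is a cube of dimension $sb$ and squared radius $1/(4s)$. The resulting bound has order
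$$\min\{1/s,\,sb/n\}\asymp\sqrt{b/n}\asymp\min\{1,\sqrt{\beta/n}\}.\qquad∎$$

### A.5 Proof of Corollary 4

Necessity follows from Theorem 2(1). For sufficiency, fix $J$ and take $\ell=J$ in Lemma 6. By (12), $H_j=o(n)$ and $G_j=o(n)$ for each $j\le J$. Hence $\limsup_n\mathcal R_n(\Phi_n,K_n)\lesssim2^{-J}$. Let $J\to\infty$. ∎
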